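# A Short Proof of the Relation Between Target and Actual Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Wachi et al. (2025) states that a return-conditioned policy, trained by maximum likelihood, attains its target return up to an explicit bias, a Gaussian term and a negligible remainder. We give a short, self-contained proof. One change of measure bounds the limiting bias *strictly* below the stated value. Consistency of the estimator then finishes the argument, with no central limit theorem, delta method or policy gradient.

One correction is unavoidable. The original proof uses realizability at the chosen target, while its formal hypothesis only averages over targets, and we show that the averaged hypothesis does not suffice at every target. With the hypothesis as it is used there, we obtain the full theorem with smaller constants. With the hypothesis as printed, we obtain it outside a set of targets whose size has optimal order.

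## 1 Introduction

In return-conditioned supervised learning (RCSL), a single policy is trained offline and is later steered by a target return $R$ [2, 3]. In safe reinforcement learning, one coordinate of $R$ is a safety budget, so the gap between the target and the actual return $J$ matters directly.

Wachi et al. [1] base their safe learning algorithm on the following estimate for a policy $\pi_{\hat\theta,R}$ trained on $n$ episodes of length $H$:

$$\Big\|J(\pi_{\hat\theta,R})-R-\frac{H^2}{\sqrt n}\mathcal F(R)\Big\|_\infty\le\varepsilon(R)+o_P(n^{-1/2}).\tag{1}$$

Here $\mathcal F$ is a centered Gaussian process and $\varepsilon(R)$ is given in (6) below. This is their Theorem 1, stated formally and in any dimension as their Theorem 4. Its proof uses three intermediate theorems, five lemmas, a policy gradient formula and three results from asymptotic statistics.

**Our contributions.** We prove (1) from three short lemmas (Theorem 1). The only outside facts needed are Pinsker's inequality, the chain rule for Kullback–Leibler (KL) divergence, the strong law of large numbers and Scheffé's lemma.

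| Source of error | Argument in [1] | Argument here |
|---|---|---|
| Return conditioning | Backward induction on a weighted value error, with a truncated transition kernel | One likelihood ratio and a union bound |
| Model | Performance difference lemma, then Pinsker and Jensen | Pinsker, once, for whole episodes |
| Sampling | Consistency, asymptotic normality, policy gradient, functional delta method | Consistency |

We do not prove (1) at every target under the printed hypotheses, because that statement is false (Theorem 3). Step (d) in Appendix F of [1] equates a KL divergence at the fixed target with a risk $\epsilon_{\mathcal P,\Phi}$ that is averaged over targets. Theorem 1 covers every case in which this step is valid, with a factor $H$ to spare. Theorem 2 dispenses with the step and proves (1) outside a set of targets of probability at most $\sqrt{8\epsilon_{\mathcal P,\Phi}}$.

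## 2 Related Work

**Guarantees for RCSL.** Brandfonbrener et al. [4] bound the bias of return conditioning when the target is an atom of the return distribution. They unroll Bayes' rule along a deterministic path, and our product formula (9) is in the same spirit. They also pay explicit coverage factors to pass from an averaged loss to a fixed target. Bai et al. [5] extend their bias bound to reward–cost pairs, and Štrupl et al. [6] study stability near deterministic kernels. Our setting, with return densities, is taken from [1], as is the observation that changing a past reward translates the return density. We know of no proof of (1) other than the one in [1].

**Conditioned processes.** Our change of measure is Doob's $h$-transform [7]. It is well known that conditioning on an outcome tilts the transitions as well as the actions [8, 9]. Russo [10] stresses that the conditioned process and the executed policy agree under deterministic dynamics, and uses this to transfer log-loss bounds. Lemma 1 quantifies their disagreement by summing one-step errors, as in the simulation lemma [11].

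**Likelihood methods.** Comparing policies through divergences of whole episodes, and the faster rates this can give, are central to Foster et al. [12]. Theorem 2 applies that idea. The consistency argument in Lemma 3 is Wald's [13].

## 3 Problem Statement

Fix a horizon $H\ge1$, a reward dimension $m\ge1$ and an initial state $s_1$. The case $m=2$ describes one reward and one safety cost. At time $t$, a policy $\pi$ sees the context

$$x_t=(s_1,a_1,r_1,\dots,s_{t-1},a_{t-1},r_{t-1},s_t)$$

and draws $a_t\sim\pi(x_t)$. The environment then draws $(r_t,s_{t+1})\sim P_T(s_t,a_t)$, with $r_t\in[0,1]^m$.

Write $\mathbb P^\pi$ for the law of the episode, $\widehat R=\sum_{t=1}^H r_t$ for its return, and $J(\pi)=\mathbb E^\pi\widehat R$. From now on, $\|\cdot\|$ is the maximum norm.

**Dataset.** The learner receives $n$ independent episodes from a behavior policy $\beta$.

**Goal.** We want to establish (1) for a fixed target $R\in[0,H]^m$ as $n\to\infty$.

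## 4 Preliminaries

### 4.1 Return-Conditioned Supervised Learning

Let $f(\cdot\mid x)$ be the Lebesgue density of $\widehat R$ under $\beta$ given a context $x$. Define $f(\cdot\mid x,a)$ likewise, and let $p_r(\cdot\mid s,a)$ be the reward density, wherever these two exist. In particular, $p_r=0$ off the support of the reward.

We use the same conventions as [1]. The return-conditioned policy $\beta_R$ obeys Bayes' rule,

$$f(R\mid x)\,\beta_R(\mathrm da\mid x)=f(R\mid x,a)\,\beta(\mathrm da\mid x),\tag{2}$$

on the actions for which $f(R\mid x,a)$ is defined. Moreover,

$$f(R\mid x_t,a_t)=\begin{cases}\mathbb E[f(R\mid x_{t+1})\mid x_t,a_t],&t<H,\\ p_r\big(R-\sum_{h<H}r_h\mid s_H,a_H\big),&t=H.\end{cases}\tag{3}$$

### 4.2 Decision Transformer

A model assigns to each $\theta\in\Theta\subset\mathbb R^d$ policies $\pi_{\theta,R}$, with densities $p_\theta(a\mid x,R)$ relative to a $\sigma$-finite measure $\nu$ on actions. Given a penalty $\Phi\ge0$, the estimator $\hat\theta$ minimizes the sample mean of the episode loss

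$$\ell_\theta=-\frac1H\sum_{t=1}^H\ln p_\theta(a_t\mid x_t,\widehat R)+\Phi(\theta).$$

The corresponding risk is

$$\mathcal R_\Phi(\theta)=\frac1H\sum_{t=1}^H\mathbb E^\beta D_{\rm KL}\big(\beta_{\widehat R}(x_t)\,\|\,\pi_{\theta,\widehat R}(x_t)\big)+\Phi(\theta).\tag{4}$$

## 5 Relation Between Target and Actual Returns

The following assumptions are those of [1, Appendix C], except that the last is weaker.

**Assumption 1 (Near-deterministic transition).** There are maps $\hat r,\hat s'$ and constants $\delta,\epsilon_r,\epsilon_s\ge0$ with the following properties at every $(s,a)$. The density $p_r(r\mid s,a)$ exists and is at most $\epsilon_r$ when $\|r-\hat r(s,a)\|>\delta$. The next state differs from $\hat s'(s,a)$ with probability at most $\epsilon_s$.

Put $\epsilon=\epsilon_r+\epsilon_s$. Since $[0,1]^m$ has volume one,

$$P_T\big(\|r-\hat r(s,a)\|>\delta\mid s,a\big)\le\epsilon_r.\tag{5}$$

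**Assumption 2 (Reward-independent behavior).** The distribution $\beta(x)$ depends only on the states and actions in $x$.

**Assumption 3 (Coverage, boundedness and continuity).** At the target $R$,

$$\eta:=f(R\mid s_1)>0,\qquad C:=\sup_x f(R\mid x)<\infty,$$

$$c:=\sup_{x,\ \|R'-R\|\le2\delta}|f(R'\mid x)-f(R\mid x)|<\infty.$$

**Assumption 4 (Soft realizability).** $\epsilon_{\mathcal P,\Phi}:=\min_\theta\mathcal R_\Phi(\theta)$ is finite.

**Assumption 5 (Regularity).** The set $\Theta$ is compact, $\mathcal R_\Phi$ has a unique minimizer $\theta^*$, and $p_\theta(a\mid x,R)$ is continuous in $\theta$. Each $\theta$ has a neighborhood on which $|\ell_{\theta'}-\ell_\theta|\le M\|\theta'-\theta\|$, for some $M$ with $\mathbb E^\beta M<\infty$.

The continuity and Lipschitz conditions follow from the differentiable model and the local gradient bound of [1]. We do not need its Hessian and interior-point conditions.

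With $\bar C=\max\{C,1\}$, the bias in (1) is

$$\varepsilon(R)=\frac{2\bar C(H^2\epsilon+\delta)+H^2c}{\eta}+H^2\sqrt{\frac{\epsilon_{\mathcal P,\Phi}}2}.\tag{6}$$

The model error at the target is

$$\kappa(R)=\frac1H\sum_{t=1}^H\mathbb E^{\beta_R}D_{\rm KL}\big(\beta_R(x_t)\,\|\,\pi_{\theta^*,R}(x_t)\big).\tag{7}$$

The proof in [1] takes $\kappa(R)=\epsilon_{\mathcal P,\Phi}$.

**Theorem 1 (Target and actual returns).** *Let Assumptions 1–5 hold, and set*

$$b(R)=2\delta+H\epsilon_r+\frac{H^2(c/2+\bar C\epsilon)}{\eta}+H^{3/2}\sqrt{\frac{\kappa(R)}2}.\tag{8}$$

*For every sequence of random vectors $F_n$ that is bounded in probability,*

$$\Pr\Big(\Big\|J(\pi_{\hat\theta,R})-R-\frac{H^2}{\sqrt n}F_n\Big\|\le b(R)\Big)\to1.$$

*If $\kappa(R)\le H\epsilon_{\mathcal P,\Phi}$, then $b(R)\le\varepsilon(R)$. In that case (1) holds, for the Gaussian process of [1] or any other, with a remainder that is zero with probability tending to one.*

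The proof is in Appendix A. The behavior process conditioned on $\widehat R=R$ chooses its actions by $\beta_R$, and near-determinism keeps its transitions close to the true ones. Hence $\beta_R$ usually lands near $R$. The resulting bound is strict, and its margin absorbs every term that tends to zero.

**Remark 1 (The Gaussian term).** Since any such $F_n$ works, (1) says nothing about the law of the sampling error. That law is the subject of a separate result, [1, Theorem 7], which our proof does not use. Appendix D records it for completeness.

## 6 Guarantees Under Averaged Realizability

We now drop the condition on $\kappa(R)$. Call a target *admissible* if it satisfies Assumption 3, and measure sets of targets by the law of $\widehat R$ under $\beta$.

**Theorem 2 (Most targets).** *Under Assumptions 1, 2, 4 and 5, inequality (1) holds for all admissible targets outside a set of probability at most $\sqrt{8\epsilon_{\mathcal P,\Phi}}$.*

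The exceptional set cannot be removed, and its order cannot be improved in general.

**Theorem 3 (Exceptional targets).** *For $H=1$ and every $m$, there are instances of each of the following kinds that satisfy all the formal assumptions of [1].*

1. *On a nonempty open set of admissible targets, $\varepsilon(R)$ is arbitrarily small, yet $\|J(\pi_{\hat\theta,R})-R\|\ge1/3$ for all $n$.*
2. *The risk $\epsilon_{\mathcal P,\Phi}>0$ is arbitrarily small, and (1) fails on a set of admissible targets of probability at least $\sqrt{\epsilon_{\mathcal P,\Phi}}/3$.*

The proofs are in Appendices B and C.

## 7 Conclusion

The relation (1) follows from a change of measure and consistency. The same change of measure determines how much of it survives when realizability holds only on average.

**Limitations.** Like (1), our results are asymptotic and concern a fixed target, or any finite grid of targets. We do not address the safe exploration theorems of [1], which take a Gaussian process model of the returns as a premise.

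# Appendix

## A Proof of Theorem 1

Write $u_t=f(R\mid x_t)$ and $v_t=f(R\mid x_t,a_t)$. By (2) and (3), the sequence

$$\eta=u_1,\ v_1,\ u_2,\ \dots,\ v_{H-1},\ u_H$$

is a nonnegative martingale under $\mathbb P^\beta$.

Define a law $\mathbb Q$ on episodes as follows. Draw $x_H$ from $\mathbb P^\beta$ reweighted by $u_H/\eta$, then play the last step with $\beta_R$ and $P_T$. A nonnegative martingale stays at zero once it gets there, so all the terms above are positive $\mathbb Q$-almost surely.

Where they are positive, (2) shows that the law of $x_H$ under $\beta_R$ has density $\prod_{t<H}v_t/u_t$ relative to its law under $\beta$. Dividing by $u_H/\eta$ gives the inequality of measures

$$\mathbb P^{\beta_R}\ge L\,\mathbb Q,\qquad L=\prod_{t<H}\frac{v_t}{u_{t+1}}>0.\tag{9}$$

In particular, $\mathbb Q\ll\mathbb P^{\beta_R}$.

Let $y=R-\sum_{t<H}r_t$ be the reward still needed at the last step, and put

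$$G=\{\|y-\hat r(s_H,a_H)\|\le\delta\},\qquad\gamma=\frac{H(c/2+\bar C\epsilon)}\eta.$$

**Lemma 1.** *The weight $w=\mathbf 1_G\prod_{t<H}\min\{1,v_t/u_{t+1}\}$ satisfies $\mathbb E_{\mathbb Q}[1-w]\le\gamma$. Consequently, $\mathbb P^{\beta_R}(G^c)\le\gamma$.*

*Proof.* For numbers $z_i\in[0,1]$ we have $1-\prod z_i\le\sum(1-z_i)$. Together with the martingale property, this gives

$$\mathbb E_{\mathbb Q}[1-w]\le\mathbb Q(G^c)+\sum_{t<H}\mathbb E_{\mathbb Q}\Big(1-\frac{v_t}{u_{t+1}}\Big)_+=\mathbb Q(G^c)+\frac1\eta\sum_{t<H}\mathbb E^\beta(u_{t+1}-v_t)_+.$$

On $G^c$ we have $v_H=p_r(y\mid s_H,a_H)\le\epsilon_r$. So (2) yields $\mathbb Q(G^c)=\mathbb E^\beta[v_H\mathbf 1_{G^c}]/\eta\le\epsilon_r/\eta$.

For the sum, fix $(x_t,a_t)$ and draw the transition twice independently. This gives two copies $u,u'\in[0,C]$ of $u_{t+1}$, each with mean $v_t$. By Assumption 1 and (5), with probability at least $1-2\epsilon$ the two next states agree and the two rewards are within $2\delta$. By Assumption 2, changing a past reward only translates the return density, so on this event $|u-u'|\le c$. Jensen's inequality and symmetry give

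$$\mathbb E(u-v_t)_+\le\mathbb E(u-u')_+=\tfrac12\mathbb E|u-u'|\le c/2+C\epsilon.$$

Adding the $H$ contributions proves the first claim. The second follows from (9), since $w\le L\mathbf 1_G$. ∎

**Lemma 2.** *If a policy $\pi$ satisfies $\mathbb Q\ll\mathbb P^\pi$, then*

$$\|J(\pi)-R\|<2\delta+H\epsilon_r+H\,\mathbb P^\pi(G^c).$$

*Proof.* Let $D=\|\widehat R-R\|=\|r_H-y\|\le H$. By the triangle inequality,

$$D\le2\delta+H\mathbf 1\{\|r_H-\hat r(s_H,a_H)\|>\delta\}+H\mathbf 1_{G^c}.\tag{10}$$

Taking expectations and using (5) gives the claim with $\le$.

It remains to show strictness. By (2) and (3), $\mathbb Q$-almost surely $y$ lies in the support of the reward at $(s_H,a_H)$. Thus for every $\rho>0$ the event $\{D<\rho\}$ has positive probability under $\mathbb Q$, and hence under $\mathbb P^\pi$. If $\delta>0$, then (10) is strict on $\{D<2\delta\}$, and we are done.

If $\delta=0$, we still have $\mathbb E^\pi D<H$, so it suffices to show $\epsilon_r\ge1$. Under $\mathbb P^\beta$ and given $x_H$, the return has a Lebesgue density. Given the return as well, $a_H$ has a $\nu$-density, because the divergence in (4) is finite at $\theta^*$. Hence $(a_H,r_H)$ has a joint density, and the graph $\{r_H=\hat r(s_H,a_H)\}$ has probability zero. Now (5) forces $\epsilon_r\ge1$. ∎

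**Lemma 3.** *Almost surely, $J(\pi_{\hat\theta,R})\to J(\pi_{\theta^*,R})$.*

*Proof.* For $\theta\ne\theta^*$,

$$\mathbb E^\beta[\ell_\theta-\ell_{\theta^*}]=\mathcal R_\Phi(\theta)-\mathcal R_\Phi(\theta^*)\in(0,\infty].$$

For small $\rho>0$, the variable $\ell_\theta-\ell_{\theta^*}-\rho M$ therefore has positive mean. It also bounds $\ell_{\theta'}-\ell_{\theta^*}$ from below for all $\theta'$ in the $\rho$-ball around $\theta$. By the strong law, $\hat\theta$ eventually avoids this ball. Finitely many such balls cover the part of $\Theta$ outside any open neighborhood of $\theta^*$. Hence $\hat\theta\to\theta^*$ almost surely.

The episode laws of $\pi_{\theta,R}$ have densities $\prod_tp_\theta(a_t\mid x_t,R)$ relative to one measure, built from $\nu$ and $P_T$. These densities are continuous in $\theta$. By Scheffé's lemma, pointwise convergence of probability densities to a probability density implies convergence in $L^1$. Since $\widehat R$ is bounded, $J(\pi_{\theta,R})$ is continuous in $\theta$. ∎

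*Proof of Theorem 1.* Let $\pi=\pi_{\theta^*,R}$. The chain rule gives $D_{\rm KL}(\mathbb P^{\beta_R}\|\mathbb P^\pi)=H\kappa(R)$. Each coordinate of $\widehat R$ lies in $[0,H]$, so Pinsker's inequality $\mathrm{TV}\le\sqrt{D_{\rm KL}/2}$ gives

$$\|J(\pi)-J(\beta_R)\|\le H\sqrt{H\kappa(R)/2}.$$

Applying Lemmas 1 and 2 to $\beta_R$, we obtain

$$\|J(\pi)-R\|<2\delta+H\epsilon_r+H\gamma+H\sqrt{H\kappa(R)/2}=b(R).$$

By Lemma 3, and because $F_n/\sqrt n\to0$ in probability,

$$\Big\|J(\pi_{\hat\theta,R})-R-\frac{H^2}{\sqrt n}F_n\Big\|\ \xrightarrow{P}\ \|J(\pi)-R\|.\tag{11}$$

The limit is a constant strictly below $b(R)$, which proves the first assertion.

Finally, suppose $\kappa(R)\le H\epsilon_{\mathcal P,\Phi}$. Since $\bar C/\eta\ge1$ and $H\epsilon_r\le H^2\epsilon$, comparing (8) with (6) gives $b(R)\le\varepsilon(R)$. Take $F_n=\mathcal F(R)$. The amount by which the left side of (1) exceeds $\varepsilon(R)$ is then zero with probability tending to one, so it is $o_P(n^{-1/2})$. ∎

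## B Proof of Theorem 2

Keep the notation of Appendix A, with $\pi=\pi_{\theta^*,R}$, and define

$$K(R)=\sum_{t=1}^H\mathbb E_{\mathbb Q}D_{\rm KL}\big(\beta_R(x_t)\,\|\,\pi(x_t)\big).$$

Under $\mathbb Q$, the context $x_H$ has its $\mathbb P^\beta$-conditional law given $\widehat R=R$. So (4) gives $\mathbb E^\beta K(\widehat R)\le H\epsilon_{\mathcal P,\Phi}$. By Markov's inequality,

$$K(R)\le H\sqrt{\epsilon_{\mathcal P,\Phi}/8}$$

outside a set of probability at most $\sqrt{8\epsilon_{\mathcal P,\Phi}}$. (If $\epsilon_{\mathcal P,\Phi}=0$, then $K=0$ almost surely.) Fix an admissible $R$ outside this set.

Let $A_t$ be the density, at $a_t$, of the absolutely continuous part of $\pi(x_t)$ relative to $\beta_R(x_t)$, and let $A=\prod_{t\le H}A_t$. By (2) and the martingale property, the law of $a_t$ given $x_t$ under $\mathbb Q$ is $\beta_R(x_t)$. Together with (9), this gives

$$\mathbb E_{\mathbb Q}A\le1,\qquad\mathbb E_{\mathbb Q}[-\ln A]=K(R)<\infty,\qquad\mathbb P^\pi\ge AL\,\mathbb Q.$$

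In particular, $\mathbb Q\ll\mathbb P^\pi$.

For $a>0$ and $z\in[0,1]$,

$$1-az\le(2\ln2)(1-z)+a-1-2\ln a.$$

Indeed, both sides are affine in $z$, and the cases $z=1$ and $z=0$ are the inequality $\ln s\le s-1$ at $s=a$ and $s=a/2$. Lemma 1 now yields

$$\mathbb P^\pi(G^c)\le\mathbb E_{\mathbb Q}[1-Aw]\le(2\ln2)\gamma+2K(R).$$

By Lemma 2,

$$\|J(\pi)-R\|<2\delta+H\epsilon_r+(2\ln2)H\gamma+H^2\sqrt{\epsilon_{\mathcal P,\Phi}/2}.\tag{12}$$

We compare this with (6), using $\tfrac12+2\ln2<2$.

- If $H\ge2$ or $\epsilon_r=0$, then $H\epsilon_r\le H^2\epsilon/2$, so the right side of (12) is at most $\varepsilon(R)$.
- If $H=1$ and $\epsilon_r>0$, argue as in (10) for each coordinate $j$. Rewards outside the $\delta$-ball contribute at most $\epsilon_r\int_0^1|s-R_j|\,\mathrm ds\le\epsilon_r/2$. So (12) holds non-strictly with $\epsilon_r/2$ in place of $H\epsilon_r$, and that bound is strictly below $\varepsilon(R)$.

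In both cases $\|J(\pi)-R\|<\varepsilon(R)$, and (11) gives (1). ∎

## C Proof of Theorem 3

Let $H=1$ and divide $[0,1]^m$ into $N^m$ equal cubes. An action selects a cube, the reward is uniform on that cube, and $\beta$ is uniform. Assumption 1 holds with $\delta=1/(2N)$ and $\epsilon=0$, and Assumption 2 is trivial.

The return is uniform on $[0,1]^m$, and $\beta_R$ selects the cube containing $R$. Consider targets interior to a cube and more than $2\delta$ from the boundary of $[0,1]^m$. They are admissible, with $\eta=C=1$ and $c=0$.

Fix $0<q\le1/2$ and $0<\sigma\le1/8$, and let $S=\{R:3/4<R_1<3/4+\sigma\}$. For $R\notin S$, the model plays $\beta_R$. For $R\in S$, it plays $\beta_R$ with probability $1-q$ and the cube at the origin with probability $q$.

The model does not depend on $\theta$. Take $\Theta=[-1,1]$ and $\Phi(\theta)=\theta^2$. Then $\hat\theta=\theta^*=0$, the Hessian of the risk is $2$, and the loss gradient is bounded. So all regularity conditions of [1] hold.

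For $N\ge2$ and the above targets in $S$,

$$\epsilon_{\mathcal P,\Phi}=\sigma\ln\frac1{1-q},\qquad\varepsilon(R)=2\delta+\sqrt{\frac{\epsilon_{\mathcal P,\Phi}}2},\qquad R_1-J_1(\pi_{\hat\theta,R})\ge\frac{3q}4-\delta.$$

The last bound holds because $J_1\le(1-q)(R_1+\delta)+q\delta$. None of these quantities depends on $n$. Hence (1) fails, whatever $\mathcal F$ is, as soon as $3q/4-\delta>\varepsilon(R)$.

For part 1, take $q=1/2$, with $\sigma$ small and $N$ large.

For part 2, take $q$ small and $\sigma=q/4$. Then $\epsilon_{\mathcal P,\Phi}\le q^2/2$ and $\varepsilon(R)\le2\delta+q/2$, so (1) fails once $\delta<q/12$. As $N\to\infty$, the probability of these targets tends to $q/4>\sqrt{\epsilon_{\mathcal P,\Phi}}/3$. ∎

## D The Gaussian Limit

This appendix is not used in any proof above, and its argument is that of [1, Appendix G].

Add the remaining regularity conditions of [1]: the minimizer $\theta^*$ is interior, $\ell_\theta$ is differentiable there, $\ell_\theta$ is Lipschitz nearby with a square-integrable constant, and $\mathcal R_\Phi$ has a positive definite Hessian $\mathcal I$ at $\theta^*$. Theorem 5.23 of [14] states that, under these conditions, a consistent empirical minimizer satisfies

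$$\sqrt n(\hat\theta-\theta^*)\rightsquigarrow Z\sim\mathcal N(0,\mathcal I^{-1}W\mathcal I^{-1}),\qquad W=\mathbb E^\beta[\nabla\ell_{\theta^*}\nabla\ell_{\theta^*}^\top].$$

Consistency was shown in Lemma 3. Suppose also that $\theta\mapsto J(\pi_{\theta,R})$ is differentiable at $\theta^*$, as the policy gradient step of [1] requires, and write its Jacobian as $H^2U(R)$. A first-order expansion gives, jointly over any finite set of targets,

$$\frac{\sqrt n}{H^2}\big(J(\pi_{\hat\theta,R})-J(\pi_{\theta^*,R})\big)\rightsquigarrow U(R)Z.$$

The limit is a centered Gaussian process in $R$.

The matrix $W$ is the gradient covariance of a whole episode, since episodes are the independent samples. It generally differs from the single-step covariance written in [1]. Theorems 1 and 2 hold with either choice.
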